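# Low-Pass Filtering Raises the Worst-Case Stable Learning Rate of Top-$k$ Error Feedback by at Most a Constant Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

ScaleCom adds a low-pass memory filter to Top-$k$ error feedback in order to tolerate large learning rates. We determine the worst-case benefit of this filter with exact gradients and arbitrary initial memory. Let $\omega$ be the compression rate, $\beta\in(0,1]$ the filter constant, and $\kappa$ the condition number of an $L$-smooth, strongly convex objective. For every $\beta$, the largest stable learning rate is $\Theta(1/(\omega L))$, provided that $\kappa\ge\max\{2,1/\beta\}$ and $k$ is a sufficiently large power of two. The implied constants are absolute. The obstruction is a periodic orbit in which each coordinate is transmitted on a Cantor-like set of times. For $\kappa\ge\omega$ and such $k$, the best time constant over all learning rates and filters is $\Theta(\omega\kappa)$. With a random shared mask, in contrast, the same filter with $\beta=\Theta(\omega^{-3})$ is stable at learning rate $1/(4L)$ and has time constant $O(\kappa+\omega^5)$. On sufficiently ill-conditioned problems, sending the largest entries is therefore slower in the worst case than sending random entries, by a factor $\Omega(\omega)$.

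## 1 Introduction

Error feedback stores the part of a gradient that was not transmitted and adds it to later gradients [2, 3]. The stored part is applied late, and the delay matters more as the learning rate grows. Chen et al. [1] met this difficulty in large batch training. Their method, ScaleCom, combines a shared Top-$k$ mask with a low-pass filter on the memory. In their ImageNet experiments, $\beta=0.1$ gives close to baseline accuracy at an eightfold learning rate.

This raises the question of whether stronger filtering keeps allowing larger learning rates, perhaps up to the uncompressed value of order $1/L$. We answer it for exact gradients, the limit of large batches. The answer depends on how the mask is chosen, even among compressors with the same contraction constant (Table 1).

**Table 1.** Stable learning rates with exact gradients, in the worst case over dimensions, $L$-smooth strongly convex objectives and initial states. Every compressor listed has contraction constant $1-1/\omega$.

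| Compressor | Filter | Largest stable rate | Result |
|---|---|---|---|
| Worst contractive map | any $\beta$ | $O(\beta/(\omega L))$ | Remark 2 |
| **Top-$k$** | **any $\beta$** | $\Theta(1/(\omega L))$ | Theorems 1, 2 |
| Random mask | none ($\beta=1$) | $O(1/(\omega L))$ | Remark 3 |
| **Random mask** | $\beta\le1/(400\omega^3)$ | at least $1/(4L)$ | Theorem 3 |

### 1.1 Challenges and Related Works

**Analyses by contraction:** Standard proofs use only the inequality $\|w-\mathrm{comp}(w)\|^2\le(1-1/\omega)\|w\|^2$ [3, 4]. Without a filter, Berg Thomsen, Taylor and Dieuleveut [5, 6] give tight results under this assumption, including an optimal step size of order $1/(\omega L)$. Their worst case ranges over compressors, so it does not give a lower bound for Top-$k$. The algorithm-independent lower bounds of He et al. [7] also choose the compressor, and they scale with $\sqrt\kappa$. We fix the compressor and allow every tuning of the filter.

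**Weighted error feedback:** Damped memories appear in Wu et al. [8] and, with random sparsification, in Murata and Suzuki [9]. The theorem of [1] concerns learning rates of order $T^{-1/2}$ over $T$ iterations. At the worst-case contraction constant it requires $|\beta-\frac12|<1/(2\sqrt{2\omega-1})$, which excludes both $\beta=1$ and $\beta=0.1$. It does not address the stability threshold.

**Cycles and multipliers:** We use the interpolation theorem of Taylor, Hendrickx and Glineur [10]. The idea of applying it to a symmetric cycle comes from the heavy-ball counterexamples of Goujaud, Taylor and Dieuleveut [11]. The additional difficulty here is that every step of the cycle must be a Top-$k$ selection. Our upper bounds average inequalities over time lags, in the manner of Zames–Falb multipliers [12, 13].

### 1.2 Contributions

Under the conditions stated in Section 3, we prove the following.

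1. For every $\beta$, filtered Top-$k$ has non-convergent orbits on strongly convex functions once the learning rate reaches $C/(\omega L)$. No tuning gives a time constant below order $\omega\kappa$.
2. For every $\beta$, filtered Top-$k$ is stable at learning rate $1/(96\omega L)$. Contraction alone cannot give this guarantee.
3. With a random mask and a strong enough filter, the stable learning rate and the leading term of the time constant are independent of $\omega$.

## 2 Filtered Sparsification with Exact Gradients

We work in $\mathbb R^p$ with $p=\omega k$ for an integer $\omega\ge2$. The iteration is

$$
\begin{gathered}
g^t=\nabla f(\theta^t),\qquad w^t=m^t+g^t,\qquad u^t=P_tw^t,\\
\theta^{t+1}=\theta^t-\alpha u^t,\qquad m^{t+1}=m^t+\beta(g^t-u^t),
\end{gathered}\tag{1}
$$

where $\alpha>0$, $0<\beta\le1$, and $P_t$ is a projection onto $k$ coordinates. A *state* is a pair $(\theta,m)$.

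**Top-$k$ mask:** $P_t$ keeps $k$ entries of $w^t$ of largest magnitude. In [1], all workers sample from one distribution. With exact gradients and equal initial memories they hold identical vectors, so the choice of leader is immaterial. Algorithm 1 of [1] then reduces to (1) for any number of workers.

**Random mask:** $P_t$ keeps a fresh, uniformly random set of $k$ coordinates, shared by all workers and without rescaling. By linearity, the average memory obeys (1) even if the workers have different objectives with mean $f$.

**Stability and time constant:** Let $\mathcal F_{\mu,L}$ be the class of $L$-smooth, $\mu$-strongly convex functions. Write $\kappa=L/\mu$ and $a=\alpha L$. A learning rate is *stable* if $\theta^t$ converges to the minimizer for every $f\in\mathcal F_{\mu,L}$ and every initial state. For random masks, convergence is in mean square. Define

$$
W^t=f(\theta^t)-f^\star+\frac\alpha\beta\|m^t\|^2,\qquad
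R(\alpha,\beta)=\sup\frac{\sum_{t\ge0}\mathbb EW^t}{W^0},
$$

where the supremum is over $f\in\mathcal F_{\mu,L}$ and states with $W^0>0$. We call $R$ the *time constant*. When it is finite, $\mathbb EW^t\le R(1-1/R)^tW^0$ (Appendix A). The analogous quantity for tuned gradient descent is $\Theta(\kappa)$.

## 3 Stability of Filtered Error Feedback

**Lower bound for Top-$k$:** The three cases of our main theorem cover every tuning.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\kappa\ge2$, let $k\ge\min\{\kappa,1/\beta\}$ be a power of two, and use the Top-$k$ mask.*

*(a) If $C/\omega\le a\le2$ and $a\beta\omega\kappa\ge C$, then for some $f\in\mathcal F_{\mu,L}$, iteration (1) has a periodic orbit on which $\|\nabla f\|$ is a positive constant. The mask is unique at every step of this orbit.*

*(b) If $a\le2$ and the conditions of (a) fail, then for $f=\frac\mu2\|\theta\|^2$, $\theta^0=(1,\dots,1)$ and $m^0=0$, we have $f(\theta^t)\ge f(\theta^0)/8$ for all $t\le\omega\kappa/(4C)$.*

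*(c) If $a>2$, the iteration diverges on $\frac L2\|\theta\|^2$ from some $\theta^0$ with $m^0=0$.*

*Remark 1.* The orbits in (a) generally have nonzero memory, whereas [1] initializes the memory to zero. One noisy step is enough to reach them. Each orbit leaves at least $k$ coordinates of $\theta$, $m$ and $g$ identically zero. Take a state $(\theta^\circ,m^\circ)$ on the orbit, and a vector $z$ supported on $k$ of these coordinates with entries larger than $\|m^\circ\|_\infty/\beta$. From $(\theta^\circ+\alpha z,0)$, the gradient estimate $z+m^\circ/\beta$ leads exactly to $(\theta^\circ,m^\circ)$.

With $n$ workers, let the oracle at this starting point return that estimate with probability $1-1/(2n)$, and otherwise return the value that makes it unbiased. Let it be exact everywhere else. This oracle has bounded variance, and ScaleCom enters the orbit with probability at least $1/2$.

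**Matching guarantee for Top-$k$:**

**Theorem 2.** *Use the Top-$k$ mask with any $\beta\in(0,1]$ and $a\le1/(96\omega)$. If $f$ is $L$-smooth and bounded below, then from every state*

$$\sum_{t\ge0}\|w^t\|^2\le288\,\omega^2W^0/\alpha,$$

*and $\nabla f(\theta^t)\to0$. On $\mathcal F_{\mu,L}$, we have $R=O(\kappa/a+\omega^2/\beta)$.*

*Remark 2.* Theorem 2 needs more than contraction. If $\omega\ge5$ and $a\ge5\beta/\omega$, then some linear compressor with contraction constant $1-1/\omega$ fails to converge on an $L$-smooth strongly convex quadratic (Appendix C.2).

**Random masks:**

**Theorem 3.** *Use the random mask with $a\le1/4$ and $\beta\le1/(400\omega^3)$. If $f$ is convex, $L$-smooth and bounded below, then from every state*

$$\sum_{t\ge0}\mathbb E\|w^t\|^2\le52\,\omega^2W^0/\alpha.$$

*On $\mathcal F_{\mu,L}$, we have $R=O(\kappa/a+\omega^2/\beta)$.*

*Remark 3.* Theorem 3 needs the filter. Take $\beta=1$, $m^0=0$ and $f=\frac L2\|\theta\|^2$. Each transmission multiplies a coordinate by $1-aG$, where the waiting time $G$ is geometric with mean $\omega$. Since $\mathbb E(1-aG)^2>1$ for $a>2/(2\omega-1)$, these learning rates are not mean-square stable.

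**Corollary 1.** *Let $k$ be a power of two.*

*(i) If $\kappa\ge\max\{2,1/\beta\}$ and $k\ge1/\beta$, then for Top-$k$ every $\alpha\le1/(96\omega L)$ is stable and no $\alpha\ge C/(\omega L)$ is stable.*

*(ii) If $k\ge\kappa\ge\omega$, then*

$$\inf_{\alpha,\beta}R_{\rm top}=\Theta(\omega\kappa),\qquad \inf_{\alpha,\beta}R_{\rm random}=O(\kappa+\omega^5).$$

*Proof.* For (i), the inequalities $a\omega\ge C$ and $\beta\kappa\ge1$ put us in case (a) or (c) of Theorem 1. Theorem 2 gives stability. For (ii), cases (a) and (c) give $R=\infty$, and case (b) gives $R\ge\omega\kappa/(32C)$. For the upper bounds, take $(a,\beta)=(1/(96\omega),1)$ in Theorem 2 and $(1/4,1/(400\omega^3))$ in Theorem 3. ∎

**Discussion:** The simplest orbit moves each coordinate back and forth between two values. Its memory must change sign between consecutive transmissions, and the filter slows this down. The orbit exists for $a\ge4/(\beta\omega)$, which suggests that filtering gains a factor $1/\beta$.

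Our construction avoids this cost. A coordinate keeps its memory near the selection threshold and is transmitted many times before it reverses direction. To come from a convex function, such an orbit must satisfy one inequality for each time lag. We insert pauses during which the memory dips and recovers. Pauses of level $i$ have frequency proportional to $4^{-i}$, length proportional to $3^i$ and depth proportional to $4^i$. Each level secures convexity at its own range of lags, while the smoothness costs form a convergent geometric series. This is why the threshold loses no logarithmic factor.

## 4 Conclusion

With exact gradients and arbitrary initial memory, the low-pass filter does not improve the order of the worst-case learning rate or time constant of Top-$k$ error feedback. With random masks, it removes the factor $\omega$ from both on sufficiently ill-conditioned problems.

These results concern orders of growth. Our unoptimized proof takes $C=10^{32}$, so Corollary 1 makes no numerical prediction at practical compression rates. The results do not conflict with the theorem or the experiments of [1], and they do not measure the filter's effect on sampling noise. We have not determined the threshold for quadratic objectives, or for noiseless runs restricted to $m^0=0$. We do not claim that the exponent $3$ in Theorem 3 is sharp.

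## References

[1] C.-Y. Chen et al. ScaleCom: Scalable sparsified gradient compression for communication-efficient distributed training. NeurIPS, 2020. arXiv:2104.11125.

[2] F. Seide, H. Fu, J. Droppo, G. Li, D. Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. Interspeech, 2014.

[3] S. U. Stich, J.-B. Cordonnier, M. Jaggi. Sparsified SGD with memory. NeurIPS, 2018.

[4] S. U. Stich, S. P. Karimireddy. The error-feedback framework. JMLR, 2020.

[5] D. Berg Thomsen, A. Taylor, A. Dieuleveut. Tight analyses of first-order methods with error feedback. arXiv:2506.05271.

[6] D. Berg Thomsen, A. Taylor, A. Dieuleveut. A tight theory of error feedback algorithms in distributed optimization. arXiv:2605.31594.

[7] Y. He, X. Huang, Y. Chen, W. Yin, K. Yuan. Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression. arXiv:2305.07612.

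[8] J. Wu, W. Huang, J. Huang, T. Zhang. Error compensated quantized SGD and its applications to large-scale distributed optimization. ICML, 2018.

[9] T. Murata, T. Suzuki. Accelerated sparsified SGD with error feedback. arXiv:1905.12224.

[10] A. Taylor, J. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Mathematical Programming 161, 2017.

[11] B. Goujaud, A. Taylor, A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.

[12] G. Zames, P. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM Journal on Control 6, 1968.

[13] L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. SIAM Journal on Optimization 26, 2016.

## Appendix A: Preliminaries

**Interpolation [10, Theorem 4].** Let $0\le\mu<L$. Finitely many triples $(\theta_i,g_i,f_i)$ are the points, gradients and values of some $f\in\mathcal F_{\mu,L}$ if and only if, for all $i,j$,

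$$
f_i-f_j-\langle g_j,\theta_i-\theta_j\rangle\ge
\frac{\frac1L\|g_i-g_j\|^2+\mu\|\theta_i-\theta_j\|^2-\frac{2\mu}L\langle g_i-g_j,\theta_i-\theta_j\rangle}{2(1-\mu/L)}.\tag{A1}
$$

For $\kappa\ge2$, the right side is at most $\frac2L\|g_i-g_j\|^2+2\mu\|\theta_i-\theta_j\|^2$.

**Memory bound.** Since $m^{t+1}=(1-\beta)m^t+\beta(w^t-u^t)$, convexity of the squared norm gives

$$\sum_t\|m^t\|^2\le\|m^0\|^2/\beta+\sum_t\|w^t\|^2.\tag{A2}$$

**Lemma 1.** *Suppose that $\sum_t\mathbb E\|w^t\|^2=O(\omega^2W^0/\alpha)$, uniformly over $f\in\mathcal F_{\mu,L}$ and initial states. Then $R=O(\kappa/a+\omega^2/\beta)$.*

*Proof.* As in [1, 3], let $v^t=\theta^t-\alpha m^t/\beta$, so that $v^{t+1}=v^t-\alpha g^t$. By convexity and the inequality $2\langle g,m\rangle+\beta\|g\|^2\le\|m+g\|^2$,

$$\|v^{t+1}-\theta^\star\|^2\le\|v^t-\theta^\star\|^2-2\alpha(f(\theta^t)-f^\star)+\frac{\alpha^2}\beta\|w^t\|^2 .$$

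Strong convexity gives $\|v^0-\theta^\star\|^2/(2\alpha)\le(2\kappa/a+1/\beta)W^0$. Sum over $t$ and use (A2). ∎

For the geometric decay stated in Section 2, put $S_t=\sum_{s\ge t}\mathbb EW^s$. Restarting at time $t$ gives $S_t\le R(S_t-S_{t+1})$. Hence $\mathbb EW^t\le S_t\le R(1-1/R)^tW^0$.

## Appendix B: Proof of Theorem 1

We fix $c=10^{-10}$ and $C=10^{32}$.

### B.1 Parts (b) and (c)

For (c), let $\theta^0$ have exactly $k$ nonzero entries. The memory stays zero and $\theta^t=(1-a)^t\theta^0$.

For (b), call a coordinate *high* until its value first drops to $1/2$ or below. While coordinate $i$ is high, induction gives

$$0<g_i^t\le\mu,\qquad 0\le m_i^t\le\beta\mu t,\qquad 0<w_i^t\le\mu(1+\beta t).$$

Let $t\le\omega\kappa/(4C)$. There are two cases.

* If $a\omega<C$, then $\theta_i^t=1-\alpha\sum_{s<t}g_i^s+\alpha m_i^t/\beta\ge1-\alpha\mu t>3/4$. All coordinates remain high.
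* If $a\beta\omega\kappa<C$, note that there have been $kt$ selections, each moving a high coordinate by at most $\alpha\mu(1+\beta t)$. The fraction of coordinates that are no longer high is at most
$$\frac{2\alpha\mu t(1+\beta t)}\omega\le\frac1C+\frac1{8C}\le\frac12 .$$

In both cases at least half of the coordinates exceed $1/2$, so $f(\theta^t)\ge f(\theta^0)/8$.

### B.2 Part (a) when $a\beta\omega\ge4$

For $h\ge1$, put $M_h=\beta(h-1)/(2-\beta)$ and $\lambda_h=2/(1+M_h)$. Then

$$\lambda_1=2,\qquad\lambda_{h+1}\ge\lambda_h/2,\qquad\lambda_{\omega-1}\le4/(\beta\omega)\le a.$$

So some $h\le\omega-1$ has $\lambda_h\in[a/2,a]$, and $f=\lambda_h\|\theta\|^2/(2\alpha)$ belongs to $\mathcal F_{\mu,L}$.

For $1\le t\le h$, give one coordinate the values

$$\theta(t)=\alpha/\lambda_h,\qquad g(t)=1,\qquad m(t)=M_h-\beta(h-t),$$

and select it only at $t=h$. Then $\theta(h+1)=-\theta(1)$ and $m(h+1)=(1-\beta)M_h=-m(1)$, so the motion repeats with the opposite sign. We have $|w|=1+M_h$ at selected times and $|w|<1+M_h$ at all others. Take $k$ copies of each of the $h$ time shifts, and set the remaining coordinates to zero. This is the required orbit.

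### B.3 Reduction to one coordinate

From now on, $a\beta\omega<4$. A *pattern* consists of real sequences $x,m,g$ on $\mathbb Z$ and a nonempty proper subset $S\subset\mathbb Z$ of selected times, all of period $\Pi$. With $w=m+g$ and $u=w\mathbf 1_S$, we require

$$x(t+1)=x(t)-u(t),\qquad m(t+1)=m(t)+\beta(g(t)-u(t)),\qquad \min_{t\in S}|w(t)|>\max_{t\notin S}|w(t)|.$$

With all sums taken over one period, define

$$
\begin{gathered}
D(j)=\sum_tg(t)\big(x(t)-x(t+j)\big),\\
V(j)=\sum_t\big(g(t+j)-g(t)\big)^2,\qquad X(j)=\sum_t\big(x(t+j)-x(t)\big)^2 .
\end{gathered}
$$

**Lemma 2.** *Suppose that a pattern with $g\not\equiv0$ has $k_0$ selections per period, that $k_0$ divides $k$, and that $\Pi\le(\omega-1)k_0$. If*

$$D(j)\ge\frac2aV(j)+\frac{2a}\kappa X(j)\quad\text{for all }j,\tag{A3}$$

*then the conclusion of Theorem 1(a) holds.*

*Proof.* For each $s$ modulo $\Pi$, let $k/k_0$ coordinates of $(\theta^t,m^t,g^t)$ equal $(\alpha x(t+s),m(t+s),g(t+s))$. Set the remaining coordinates, at least $k$ in number, to zero. Exactly $k$ coordinates are selected at each time, and they are strictly the largest in $w^t$. The norm of $g^t$ is a positive constant.

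Assign the function value $0$ to every $\theta^t$. Multiplying (A3) by $\alpha k/k_0$ gives

$$\langle g^t,\theta^t-\theta^{t+j}\rangle\ge\tfrac2L\|g^{t+j}-g^t\|^2+2\mu\|\theta^{t+j}-\theta^t\|^2.$$

By (A1), some $f\in\mathcal F_{\mu,L}$ has $\nabla f(\theta^t)=g^t$ for all $t$. ∎

### B.4 The pattern

Let $B\in\{1,2,4,\dots\}$ be the least power of two with $\beta\omega B\ge1$. Set

$$\eta=ca,\qquad\tau=\lfloor\omega B/240\rfloor,\qquad\ell=24\tau,\qquad\ell_i=3^i\ell,\qquad d=\beta\eta\tau/10.$$

We have $\eta\le2c$, $\eta\omega\ge10^{22}$, $\beta\omega B\le\beta\omega+2$ and $\tau\ge\omega B/480$. Consequently,

$$\beta(B-1)\le2/\omega<\eta,\qquad\beta\tau\ge1/480,\qquad\eta\tau\ge10^6B,\qquad d\le1/80.\tag{A4}$$

Let $N=4^I$ be the largest power of four with $Nd\le1$. Then $Nd>1/4$ and $I\ge1$. The pattern uses four kinds of pieces.

* A **burst** starts at $m=1$ and lasts $2B$ steps. It alternates a selected step with $g=4\eta$ and an unselected step with $g=-4\eta$. Each pair lowers $m$ by at most $2\beta$, so the burst ends at $m=1-b$ with $0<b\le2\beta B\le\beta\eta\tau$. No other piece contains a selected step.
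* A **descent** consists of $\tau$ steps with $g=-\eta$. It takes $m$ from $1-b$ to $m_*=1-b-\beta\eta\tau\ge3/4$.
* An **ascent** consists of $\tau$ steps with $g=\eta+b/(\beta\tau)\in[\eta,2\eta]$. It takes $m$ from $m_*$ to $1$.
* An **excursion of level $i$** lasts $\ell_i$ steps. At offset $s$ it has $m=\varphi_i(s)$ and $g=(\varphi_i(s+1)-\varphi_i(s))/\beta$, where
$$\varphi_i(s)=m_*-4^id\sin^2(\pi s/\ell_i)\quad(i<I),\qquad\varphi_I(s)=m_*\cos(\pi s/\ell_I).$$

Let $\operatorname{lev}(q)$ be the largest $i$ such that $4^i$ divides $q$. For $q=1,\dots,N$, block $q$ consists of an ascent, a burst, a descent and an excursion of level $\operatorname{lev}(q)$, in that order.

These $N$ blocks form the *positive half*, of length $H$. It takes $m$ from $m_*$ to $-m_*$, and $m>0$ until its last excursion. Extend the pattern by changing the signs of $m$ and $g$ every $H$ steps. Then $|m|\le1$ throughout, and $u$ sums to zero over $2H$ steps. Thus $x$ is periodic with period $\Pi=2H$.

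**Size.** For every $r$,

$$\sum_{q\le r}\ell_{\operatorname{lev}(q)}\le r\ell\sum_{i\ge0}(3/4)^i=4r\ell.\tag{A5}$$

The rest of each block has length $2B+2\tau\le3\tau=\ell/8$. Hence $H\le5N\ell\le\omega NB/2$. With $k_0=2NB$, this gives $\Pi\le(\omega-1)k_0$. Moreover,

$$NB\le\frac Bd\le\frac{4800}{\beta\eta\omega}\le\frac{4800}{cC}\min\{\kappa,1/\beta\}.\tag{A6}$$

So $k_0$ is a power of two that is at most $k$, and it divides $k$.

**Selection.** At selected times in the positive half, $m\ge1-2\beta(B-1)>1-2\eta$. Therefore $1+2\eta<u\le2$. At unselected times in bursts, ascents and descents, $|w|\le1+2\eta$.

It remains to check the excursions. On all of $\mathbb R$,

$$|\varphi_i|\le1,\qquad|\varphi_i'|\le4\pi\,4^id/\ell_i,\qquad|\varphi_i''|\le4\pi^2d/\ell^2,$$

where the case $i=I$ uses $4^Id>1/4$. At offset $s$, the number $w$ is the value at $s+1/\beta$ of the line interpolating $\varphi_i$ at $s$ and $s+1$. The remainder formula for linear interpolation gives

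$$|w|\le1+\frac{2\pi^2d}{\beta^2\ell^2}=1+\frac{2\pi^2\eta}{5760\,\beta\tau}\le1+\frac{\pi^2}6\eta<1+2\eta.$$

We have therefore constructed a pattern. The bound on $\varphi_i'$ also gives $|g|\le(4/3)^i\eta$ on excursions of level $i$.

By periodicity, it suffices to prove (A3) for $1\le|j|\le H$. Let $\chi_j$ be $1$ for odd $j$ and $0$ for even $j$, and put

$$E_j=|j|\min\{|j|,B\}+B\chi_j.$$

### B.5 Upper bounds on $V$ and $X$

**Lemma 3.** *We have $V(j)\le1225N\eta^2E_j$ and $X(j)\le16N^2BE_j$.*

*Proof.* A periodic sequence $y$ with total variation $\mathrm{TV}(y)$ per period satisfies

$$\|y(\cdot+j)-y\|_2^2\le2|j|\,\|y\|_\infty\mathrm{TV}(y).$$

Split $g$ by type of piece, and bound the contribution of each part to $\sqrt{V(j)}$.

* There are at most $2N4^{-i}$ excursions of level $i$ per period. Each has variation at most $4(4/3)^i\eta$. They contribute at most $4\eta(2/3)^i\sqrt{N|j|}$, and the sum over $i$ is at most $12\eta\sqrt{N|j|}$.
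* Ascents and descents have supremum at most $2\eta$ and total variation at most $12N\eta$. They contribute at most $7\eta\sqrt{N|j|}$.
* For the bursts, the difference at lag $2$ has $\ell_1$ norm at most $32N\eta$. The squared contribution is thus at most $128N\eta^2|j|$ for even $j$. For any $j$, it is at most four times the squared norm of this part, namely $256NB\eta^2$.

The total is at most $(12+7+16)\eta\sqrt{NE_j}$, which proves the first bound.

For the second, multiply the bounds $|x(t+j)-x(t)|\le2\min\{|j|,2NB\}$ and $\sum_t|x(t+j)-x(t)|\le4NB|j|$. ∎

### B.6 Lower bound on $D$

**Lemma 4.** *For $1\le|j|\le H$, we have $D(j)\ge10^{-6}N\eta E_j$.*

*Proof.* Let $S_+$ be the set of $NB$ selected times in the positive half. Exchanging the order of summation and using the sign symmetry gives

$$
D(j)=2\sum_{t\in S_+}u(t)G_t,\qquad
G_t=\begin{cases}\sum_{i=0}^{j-1}g(t-i),&j>0,\\[2pt]-\sum_{i=1}^{|j|}g(t+i),&j<0.\end{cases}
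$$

**Short lags, $|j|\le\ell/2$.** Let $r\in\{0,\dots,B-1\}$ count the selections in the burst of $t$ that precede $t$ if $j>0$, or follow $t$ if $j<0$. Then $G_t$ is the sum of the first $|j|$ terms of a sequence consisting of

1. $2r+1$ alternating terms $4\eta,-4\eta,\dots,4\eta$;
2. $\tau$ terms that are at least $\eta$;
3. at least $\ell/2$ nonnegative terms from the adjacent excursion.

Hence $G_t\ge4\eta\chi_j$. If $r\le|j|/4$, we also have $G_t\ge\eta\min\{|j|/2,\tau\}\ge\eta|j|/12$. At least $\min\{|j|,B\}/4$ values of $r$ satisfy this condition. Averaging the two bounds, each burst contributes at least $\eta E_j/96$ to the sum. So $D(j)\ge N\eta E_j/48$.

**Long lags, $\ell/2<|j|\le H$.** By the memory recursion, $G_t$ differs from $(m(t+1)-m(t+1-j))/\beta$ by at most the sum of $|u|$ over $|j|$ consecutive steps. These steps meet at most $1+|j|/\ell\le3|j|/\ell$ bursts, so that sum is at most $6B|j|/\ell$. Also, $m(t+1)\ge1-2\beta B$ and $2B\le4B|j|/\ell$. Since $1\le u(t)\le2$ and $m\le1$,

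$$u(t)G_t\ge\frac{1-m(t+1-j)}\beta-\frac{20B|j|}\ell.\tag{A7}$$

We claim that

$$\sum_{t\in S_+}\big(1-m(t+1-j)\big)\ge\frac{dNB|j|}{600\,\ell}.\tag{A8}$$

All terms are nonnegative, so it is enough to count some of them. Let $i$ be the least level below $I$ with $\ell_i\ge2|j|$, or let $i=I$ if there is none. In both cases $\ell_i<6|j|$. Put $r=1+\lfloor|j|/(20\ell)\rfloor$. Then $r\le4^i$, because $|j|\le3^i\ell/2$ when $i<I$ and $|j|\le5N\ell$ when $i=I$.

Take an excursion of level $i$. If $j<0$, consider the $r$ bursts just before it. If $j>0$, consider the $r$ bursts just after it. For $i<I$ we use the excursions in the positive half. For $i=I$ we use the one that ends this half if $j<0$, and the one that precedes it if $j>0$. In all cases the bursts lie in the positive half.

The excursions between these bursts have levels $\operatorname{lev}(1),\dots,\operatorname{lev}(r-1)$. By (A5), the bursts lie within

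$$r\ell/8+4(r-1)\ell\le\ell/8+5(r-1)\ell\le|j|/2$$

steps of the near end of the chosen excursion. So for each of their $rB$ selections $t$, the time $t+1-j$ lies a distance $s\in[|j|/2,|j|]$ past that end.

* If $i<I$, then $s\in[\ell_i/12,\ell_i/2]$, and $1-m\ge4^id\sin^2(\pi/12)\ge4^id/15$. The positive half has $\frac34N4^{-i}$ excursions of level $i$. They use disjoint sets of selections, since $t+1-j$ lies inside the excursion concerned. The total is at least $dNrB/20\ge dNB|j|/(400\ell)$.
* If $i=I$, then $s\in[\ell_I/12,H]$. We have $m=m_*\cos(\pi s/\ell_I)$ for $s\le\ell_I$, and $m<0$ for $\ell_I\le s\le H$. Thus $1-m\ge1-\cos(\pi/12)>1/30$. The total is at least $rB/30\ge B|j|/(600\ell)$, and $Nd\le1$.

This proves (A8). Combining it with (A7) and (A4),

$$D(j)\ge\frac{2NB|j|}\ell\Big(\frac{\eta\tau}{6000}-20B\Big)\ge\frac{NB\eta|j|}{144000}.$$

Since $E_j\le2B|j|$, the lemma follows. ∎

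### B.7 Completion

By Lemma 3, (A6) and $\eta=ca$,

$$\frac2aV(j)+\frac{2a}\kappa X(j)\le\Big(2450c+\frac{153600}{c^2C}\Big)N\eta E_j<10^{-6}N\eta E_j.$$

Lemma 4 now gives (A3), and Lemma 2 completes the proof of Theorem 1. ∎

## Appendix C: Convergence Analysis of Top-$k$

### C.1 Proof of Theorem 2

We use three properties of Top-$k$. The first two are $\langle u^t,w^t\rangle=\|u^t\|^2$ and $\|w^t\|^2\le\omega\|u^t\|^2$. The third compares different times. If $|y|\le|w^r|$ entrywise, then

$$\langle u^t,y\rangle\le\tfrac12\|u^t\|^2+\tfrac12\|u^r\|^2,\tag{A9}$$

because $u^t$ is $k$-sparse and any $k$ entries of $y$ have norm at most $\|u^r\|$.

Fix a horizon $T$, set $u^t=0$ outside $0\le t<T$, and let $U=\sum_t\|u^t\|^2$.

**Step 1: function values.** The memory is the convex combination

$$m^t=(1-\beta)^tm^0+\sum_{s<t}\beta(1-\beta)^{t-1-s}(w^s-u^s).$$

For $r\le T$, inequality (A9) therefore gives $\sum_{t<r}\langle u^t,m^t\rangle\le\sum_{t<r}\|u^t\|^2+\|m^0\|^2/(2\beta)$. Equivalently, $\sum_{t<r}\langle u^t,g^t\rangle\ge-\|m^0\|^2/(2\beta)$. By smoothness,

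$$f(\theta^r)-f^\star\le W^0+\alpha aU/2.\tag{A10}$$

**Step 2: an averaged identity.** Let $\rho=\min\{\beta,1/(8\omega)\}$ and $\lambda=\rho/\beta$. Then $\rho\le1/(8\omega)\le\lambda\le1$ and $(1-\lambda)/\rho\le8\omega$. For a sequence $y$, define

$$\bar y^t=\sum_{r=0}^{t-1}\rho(1-\rho)^{t-1-r}y^r.$$

Induction on $t$ gives $\lambda(m^t-\bar m^t-(1-\rho)^tm^0)=\bar g^t-\bar u^t$. Substitute $m=w-g$, take the inner product with $u^t$, and sum. This yields

$$\lambda Z+Y=\sum_t\langle u^t,\lambda g^t+(1-\lambda)\bar g^t\rangle,\tag{A11}$$

where

$$Z=\sum_t\langle u^t,w^t-\bar w^t-(1-\rho)^tm^0\rangle,\qquad Y=\sum_t\langle u^t,\bar u^t\rangle.$$

**Step 3: the left side.** Put $\bar U=\sum_{t\ge0}\|\bar u^t\|^2$. As in Step 1, inequality (A9) gives $Z\ge-\|m^0\|^2/(2\rho)$.

For a second bound, move the averaging from $w$ to $u$. A convolution and its adjoint give the same norm in $\ell_2(\mathbb Z)$, so Cauchy–Schwarz gives

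$$Z\ge U-\sqrt{\omega U\bar U}-\sqrt{U/\rho}\,\|m^0\|\ge\tfrac34U-2\omega\bar U-2\|m^0\|^2/\rho.$$

Squaring and summing $\bar u^{t+1}=(1-\rho)\bar u^t+\rho u^t$ gives $2(1-\rho)Y=(2-\rho)\bar U-\rho U$. Since $\rho\le1/16$,

$$\bar U-\tfrac8{15}\rho U\le Y\le2\bar U.$$

Use the second bound on $Z$ with weight $1/(8\omega)$ and the first with weight $\lambda-1/(8\omega)$. We obtain

$$\lambda Z+Y\ge\frac U{48\omega}+\frac34\bar U-\frac{2\|m^0\|^2}\beta.\tag{A12}$$

**Step 4: the right side.** The right side of (A11) equals $\sum_{r<T}\langle g^r,\sum_{i\ge0}K_iu^{r+i}\rangle$, where $K_0=\lambda$ and $K_i=(1-\lambda)\rho(1-\rho)^{i-1}$ for $i\ge1$. These weights are nonincreasing and sum to one. Put

$$c_j=K_{j-1}-K_j\ge0,\qquad s_j^r=\sum_{i=0}^{j-1}u^{r+i}.$$

Then $\sum_jjc_j=1$, and the right side is $\sum_jc_j\sum_{r<T}\langle g^r,s_j^r\rangle$. Smoothness gives

$$\langle g^r,s_j^r\rangle\le\frac{f(\theta^r)-f(\theta^{\min\{r+j,T\}})}\alpha+\frac a2\|s_j^r\|^2.$$

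By telescoping and (A10), the function values contribute at most $W^0/\alpha+aU/2$. For $e\ge1$, we have $\sum_jc_j(j-e)_+=(1-\lambda)(1-\rho)^{e-1}$. Expanding the squares therefore gives

$$\sum_jc_j\sum_{r\in\mathbb Z}\|s_j^r\|^2=U+\frac{2(1-\lambda)}\rho Y\le U+32\omega\bar U.$$

So the right side of (A11) is at most $W^0/\alpha+aU+16a\omega\bar U$.

Compare this with (A12). For $a\le1/(96\omega)$ we get $U/(96\omega)\le3W^0/\alpha$. Letting $T\to\infty$ proves the bound on $\sum_t\|w^t\|^2$. By (A2), $g^t=w^t-m^t$ is square-summable. Lemma 1 gives the time constant. ∎

### C.2 Proof of Remark 2

Identify $\mathbb R^2$ with $\mathbb C$. Let $b=5\beta/\omega\le\min\{a,\beta\}$ and $f=b|\theta|^2/(2\alpha)$. Let the compressor multiply by $\zeta\in\mathbb C$. Iteration (1) has a solution proportional to $(1+q)^t$, with $\theta\ne0$, whenever $q\ne0$ and

$$q^2+\zeta\Gamma=0,\qquad\text{where }\Gamma=(b+\beta)q+b\beta.$$

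Choose $q$ with $|1+q|=1$ and $|q|^2=b\beta$, and set $\zeta=-q^2/\Gamma$. This solution does not converge. We have $1-\zeta=(q+b)(q+\beta)/\Gamma$. Using $\operatorname{Re}q=-|q|^2/2$,

$$|\Gamma|^2-|q+b|^2|q+\beta|^2=2b\beta|q|^2-(1-b)(1-\beta)|q|^4\ge b^2\beta^2,$$

while $|\Gamma|^2\le5b\beta^3$. Hence $|1-\zeta|^2\le1-b/(5\beta)=1-1/\omega$. ∎

## Appendix D: Proof of Theorem 3

Assume $f^\star=0$. Put $\delta=1/\omega$, $\gamma=\beta\delta$ and $\rho=2\beta$. The vectors $\nu^t=u^t-\delta w^t$ are martingale differences with $\mathbb E\|\nu^t\|^2\le\delta\,\mathbb E\|w^t\|^2$, and

$$m^{t+1}=(1-\gamma)m^t+\beta(1-\delta)g^t-\beta\nu^t,\qquad u^t=\delta(m^t+g^t)+\nu^t.\tag{A13}$$

Fix $T$ and let $\mathcal W=\sum_{t<T}\mathbb E\|w^t\|^2$. For $t\ge T$, set $g^t=\nu^t=0$ and continue $m$ and $u$ by (A13). For $t<0$, set all four sequences to zero.

**Step 1: convexity over long lags.** Let $F_t=f(\theta^t)$ for $0\le t<T$. Let $F_t=2f(\theta^0)$ for $t<0$ and $F_t=0$ for $t\ge T$. For all $t\ge0$ and $r<t$,

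$$F_r-F_t\ge\alpha\Big\langle g^t,\sum_{i=r}^{t-1}u^i\Big\rangle+\frac{\|g^t-g^r\|^2}{4L}.$$

For $0\le r<t<T$, this follows from (A1) with $\mu=0$. For $r<0\le t<T$, apply (A1) to times $0$ and $t$, and use $\|g^0\|^2\le2Lf(\theta^0)$. For $t\ge T$, use $\|g^r\|^2\le2LF_r$.

Multiply by $\rho(1-\rho)^{t-1-r}$, sum over $r$ and $t$, and apply Jensen's inequality. With

$$s^t=\sum_{r<t}(1-\rho)^{t-1-r}u^r,\qquad\bar g^t=\sum_{r<t}\rho(1-\rho)^{t-1-r}g^r,$$

we obtain

$$\sum_{t\ge0}\Big(\langle g^t,s^t\rangle+\frac{\|g^t-\bar g^t\|^2}{4a}\Big)\le\frac{f(\theta^0)}{\alpha\beta}.\tag{A14}$$

**Step 2: the frequency domain.** For $|z|=1$, write $\hat y=\sum_ty^tz^{-t}$ and $q=z-1$. For $0<b\le1/2$, put

$$Q_b=|q+b|^2=b^2+(1-b)|q|^2.$$

Let $\int$ denote the average over the unit circle. From (A13),

$$\hat m=\frac{\beta(1-\delta)\hat g-\beta\hat\nu+zm^0}{q+\gamma},\qquad
\hat s=\frac{\delta(q+\beta)\hat g}{(q+\gamma)(q+\rho)}+\hat e,\qquad
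\hat e=\frac{q\hat\nu+\delta zm^0}{(q+\gamma)(q+\rho)}.$$

By Parseval's identity, the left side of (A14) is $\int(\Psi\|\hat g\|^2+\operatorname{Re}\langle\hat g,\hat e\rangle)$, where

$$\Psi=\delta\operatorname{Re}\Big(\frac A{q+\gamma}+\frac{1-A}{q+\rho}\Big)+\frac{|q|^2}{4aQ_\rho},\qquad A=\frac{1-\delta}{2-\delta}\in\Big[\frac13,\frac12\Big].$$

We have $\operatorname{Re}\frac1{q+b}=(b-|q|^2/2)/Q_b\ge b/Q_b-1$. Also, $\delta Q_\rho\le\delta\rho/4+|q|^2/2$. Since $a\le1/4$ and $\delta\rho=2\gamma$, it follows that

$$\Psi\ge\frac{\delta\gamma}{3Q_\gamma}+\Phi,\qquad\text{where }\Phi=\frac{\gamma+|q|^2}{2Q_\rho}.$$

Young's inequality gives $\Phi\|\hat g\|^2+\operatorname{Re}\langle\hat g,\hat e\rangle\ge-\|\hat e\|^2/(4\Phi)$, and

$$\frac{\|\hat e\|^2}{4\Phi}\le\frac{2\|\hat\nu\|^2}{\gamma+|q|^2}+\frac{\delta^2\|m^0\|^2}{\gamma Q_\gamma}.$$

Martingale differences are orthogonal, so $\mathbb E\|\hat\nu(z)\|^2\le\delta\mathcal W$ for every $z$. The two integrals we need are

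$$\int\frac1{Q_\gamma}=\frac1{\gamma(2-\gamma)}\le\frac1\gamma,\qquad\int\frac1{\gamma+|q|^2}=\frac1{\sqrt{\gamma(\gamma+4)}}\le\frac1{2\sqrt\gamma}.$$

Taking expectations in (A14) now gives

$$\frac{\delta\gamma}3\,\mathbb E\int\frac{\|\hat g\|^2}{Q_\gamma}\le\frac{W^0}{\alpha\beta}+\frac{\delta\mathcal W}{\sqrt\gamma}.$$

**Step 3: closing the estimate.** The formula for $\hat m$ and the last inequality give

$$
\begin{aligned}
\sum_t\mathbb E\|m^t\|^2&\le3\beta^2\,\mathbb E\int\frac{\|\hat g\|^2}{Q_\gamma}+3\beta\mathcal W+\frac{3\|m^0\|^2}\gamma\\
&\le\frac{12\omega^2W^0}\alpha+\big(9\sqrt{\beta\omega^3}+3\beta\big)\mathcal W
\le\frac{12\omega^2W^0}\alpha+\frac{\mathcal W}2.
\end{aligned}
$$

Finally, smoothness and $\langle g,w\rangle\ge\frac12\|w\|^2-\frac12\|m\|^2$ give, for $t<T$,

$$\mathbb Ef(\theta^{t+1})\le\mathbb Ef(\theta^t)-\frac{\alpha\delta}2\Big((1-a)\,\mathbb E\|w^t\|^2-\mathbb E\|m^t\|^2\Big).$$

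Summing over $t<T$ yields $\frac34\mathcal W\le\sum_t\mathbb E\|m^t\|^2+2\omega W^0/\alpha$. Therefore $\mathcal W\le52\,\omega^2W^0/\alpha$. Let $T\to\infty$ and apply Lemma 1. ∎
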